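# Accelerated Langevin Sliding: Adapting to the Shape of an Unknown Convex Function at a Cost Sublinear in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimization of an unknown Lipschitz convex function over the $d$-dimensional unit ball is considered under first-order feedback with Gaussian noise. The benchmark is an informed learner that knows the function up to a linear term. Its performance is governed by the Gaussian width of the sublevel sets. The guarantees of stochastic gradient descent and its adaptive variants are governed by their diameter, and can be worse by a factor of $d$. A policy is developed whose regret is within a factor $\tilde O(d^{2/3})$ of the benchmark for every such function. It assumes no smoothness or growth condition, needs no information about the shape of the function, and uses $O(d)$ operations per query. A companion policy reaches error $\epsilon$ after $\tilde O(d^{2/3}k^{1/3}D^2/\epsilon^2)$ queries, where $D$ and $k\le d$ are the unknown diameter and effective dimension of the $\epsilon$-sublevel set. The corresponding bound for stochastic gradient descent is $dD^2/\epsilon^2$. A polynomial loss in regret is necessary: the factor $d^{2/3}$ cannot be lowered below $\sqrt d$.

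## 1 Introduction

### 1.1 Adaptivity in Stochastic Convex Optimization

A learner queries points $x_1,x_2,\dots$ and receives noisy gradients of an unknown convex function $f$. How fast it can approach the minimum depends on the shape of $f$. An adaptive policy exploits a favorable shape without being told about it.

In one dimension this can be done at little cost. Vakili, Salgia and Zhao [1] showed that a random walk on a tree of intervals has near-optimal regret for convex and strongly convex functions, and logarithmic regret for sharp ones, with no tuning. Zhu, Chatterjee, Duchi and Lafferty [2] showed that noisy bisection attains a function-specific error benchmark up to logarithmic factors. Both papers leave higher dimensions to future work.

In $d$ dimensions a function may be sharp in some directions, curved in others and flat in the rest, all in an unknown basis. No short list of classes describes these possibilities. We therefore compare with an *informed learner* that knows the entire shape: it is given $f$ and has to minimize $f-\langle\theta,\cdot\rangle$ for an unknown vector $\theta$. Up to a logarithmic factor, its regret is an explicit Gaussian complexity $B_f(T)$ (Section 2). The question is how much more a learner must pay when it does not know the shape.

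### 1.2 Stochastic Gradient Descent

Let the noise have unit variance in each coordinate. Let $D$ and $w$ be the diameter and the Gaussian width of the set of $\epsilon$-optimal points, and call $k=w^2/D^2\le d$ its effective dimension. The informed learner reaches error $\epsilon$ with $\tilde O(kD^2/\epsilon^2)$ queries.

Stochastic gradient descent (SGD) with restarts needs $\tilde O(dD^2/\epsilon^2)$. Methods that adapt to unknown growth [3, 4, 5] and stochastic cutting-plane methods [6] have the same factor $d$. Under all these guarantees, one flat direction costs as much as $d$ flat directions.

Finer guarantees are known asymptotically [7, 8], and in finite samples for smooth, strongly convex functions [9]. They rest on a quadratic approximation at the optimum. For general convex functions we know of no earlier policy whose loss relative to the informed learner is sublinear in $d$.

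### 1.3 ALS: an Approach that Adapts to Shape

We develop such a policy, called Accelerated Langevin Sliding (ALS). Table 1 summarizes its performance.

| | queries to reach error $\epsilon$ | regret in terms of $B_f$ |
|---|---|---|
| SGD with restarts | $d\,D^2/\epsilon^2$ | $d\,B_f(T/d)$ |
| ALS (Theorems 1 and 2) | $d^{2/3}k^{1/3}D^2/\epsilon^2$ | $d^{2/3}B_f(T/d^{2/3})$ |
| Lower bound, for some $f$ (Theorem 3) | | $d^{1/2}B_f(T)$ |
| Informed learner | $k\,D^2/\epsilon^2$ | $B_f(T)$ |

*Table 1: Performance up to logarithmic factors.*

ALS combines two observations.

First, constant-step SGD on $f$ plus a quadratic is a Langevin chain driven by the oracle's noise. It does not find the proximal point accurately. Its mean displacement, however, is very nearly the gradient of one fixed smooth convex function. An accelerated method can be run on that function, and the bias of SGD is then paid once instead of accumulating.

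Second, $f$ itself can remove the noise from the accelerated method. We add a rescaled copy of $f$ to each mirror step. The noise can then do harm only by correlating with a point of low loss, and that correlation is bounded by the Gaussian width. The policy never learns the sublevel set.

With $m$ accelerated steps, the two parts cost about $d/(km)$ and $m^2$ times the informed learner's sample size. The choice $m=(d/k)^{1/3}$ balances them.

### 1.4 Other Related Work

The outer loop is Nesterov's accelerated method in the form of [10], and its inner loop follows Lan's gradient sliding [11]. Accumulation of errors under acceleration is studied in [12], and an error model without accumulation in [13]. Estimating the gradient of a local free energy by Langevin steps is the idea of Entropy-SGD [14]. Our analysis of those steps builds on Durmus, Majewski and Miasojedow [15]. The benchmark is an offset complexity of the kind used for least squares in [16, 17]. Selecting among candidates by noisy line searches appears in [6].

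The price of adapting to scalar parameters is studied in [18], and momentum for noisy quadratics in [19]. Random matrices give lower bounds for noiseless quadratic minimization in [20, 21].

## 2 Problem Formulation

Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$ and $\Pi$ the projection onto it. The function $f:\mathcal X\to\mathbb R$ is convex and $G$-Lipschitz, with minimizer $x^*$ and minimum $f^*$. The loss of a point is $\Delta(x)=f(x)-f^*$. A policy chooses $x_1,\dots,x_T\in\mathcal X$ from past observations, and its regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Delta(x_t).$$

Throughout, $Z\sim N(0,I_d)$, and $c,C$ are positive absolute constants. We put $\ell=\lceil C_1\log(2dT)\rceil$, where the absolute constant $C_1$ is chosen last and sufficiently large. Constants and powers of $\ell$ are not optimized.

### 2.1 Noise Characteristics

A query at $x$ returns a fresh sample
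$$Y(x)=g+\xi,\qquad \mathbb Eg\in\partial f(x),\quad \mathbb E|g|^2\le G^2,\quad \xi\sim N(0,I_d)\text{ independent of }g.$$
The law of $g$ depends only on $x$. It may be an exact subgradient or a stochastic one.

We set $G=d^{1/3}$. After a change of units, this covers every problem whose gradient bound is at most $d^{1/3}$ times the standard deviation of one noise coordinate. In particular it covers 1-Lipschitz functions with standard Gaussian noise.

### 2.2 Function Characteristics

Let $K_\epsilon=\{x\in\mathcal X:\Delta(x)\le\epsilon\}$, and define
$$D(\epsilon)=\operatorname{diam}K_\epsilon,\qquad w(\epsilon)=\mathbb E\max_{x\in K_\epsilon}\langle Z,x\rangle,\qquad k(\epsilon)=\frac{w(\epsilon)^2}{D(\epsilon)^2}\in\Big[\frac1{2\pi},d\Big].$$
The benchmark is defined by
$$\Phi(\theta)=\max_{x\in\mathcal X}\{\langle\theta,x-x^*\rangle-\Delta(x)\},\qquad W(n)=\mathbb E\,\Phi(Z/\sqrt n),\qquad B_f(T)=\sup_{0<n\le T}nW(n).$$
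The function $\Phi$ is convex and nonnegative with $\Phi(0)=0$, so $W$ is nonincreasing.

**Lemma 1.** Let $\epsilon\in[1/T,2G]$.

(a) For $s\ge1$, $w(s\epsilon)\le s\,w(\epsilon)$ and $D(s\epsilon)\le sD(\epsilon)$. Also $w(\epsilon)\ge\epsilon\sqrt d/(3G)$.

(b) If $n\le w(\epsilon)^2/(4\epsilon^2)$, then $W(n)\ge\epsilon$.

(c) If $n\ge\ell\,w(\epsilon)^2/\epsilon^2$, then $n\ge1$ and $W(n)\le\epsilon$.

*Proof:* See Appendix A.

The informed learner knows $f$ and a selection $g(x)\in\partial f(x)$. It observes $g(x)-\theta+\xi$ and minimizes $f_\theta=f-\langle\theta,\cdot\rangle$.

**Proposition 1.** The informed learner has a policy whose regret after the first round is at most $4(1+\log T)B_{f_\theta}(T)$ for every $\theta$. Conversely, let $0<n\le T$ and $\theta\sim N(0,I/n)$. Then every policy has average regret at least $nW(n)/4$.

*Proof:* See Appendix A.

Thus $B_f(T)$ is, up to a logarithm, the local minimax regret when the shape is known.

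## 3 Accelerated Langevin Sliding

### 3.1 The Accelerated Descent

The routine $\mathsf{Descend}(x_0,\epsilon,n,m)$ uses the parameters
$$h=\frac{\epsilon}{d\ell},\quad a=\frac{n\epsilon m^2}{d},\quad \eta=\frac{8a}{m},\quad \rho=\frac h\eta=\frac1{8nm\ell},\quad N=\Big\lceil\frac\ell\rho\Big\rceil,\quad \lambda=\frac1{\sqrt m},\quad \beta=10^{-7}.$$
It sets $z_0=x_0$ and performs the following steps for $j=1,\dots,M=\lceil m/\beta\rceil$.

1. Put $y_j=(1-\frac1m)x_{j-1}+\frac1m z_{j-1}$.

2. *Probe.* With $y=y_j$ and $X_0=y$, compute for $i=1,\dots,N$
$$X_i'=X_{i-1}-h\Big(Y(X_{i-1})+\frac{X_{i-1}-y}{\eta}\Big),\qquad X_i=\Pi X_i'.$$
Put $v_j=(y-X_N')/\eta$.

3. *Slide.* With $U_0=\Pi(z_{j-1}-av_j)$, compute for $i=1,\dots,N$
$$\gamma_i=\beta\lambda\,Y\big(x_0+\lambda(U_{i-1}-x_0)\big),\qquad U_i=\Pi\big(z_{j-1}-a(v_j+\bar\gamma_i)\big),$$
where $\bar\gamma_i$ is the average of $\gamma_1,\dots,\gamma_i$. Put $u_j=\frac1N\sum_{i<N}U_i$ and $z_j=U_N$.

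4. Put $x_j=(1-\frac1m)x_{j-1}+\frac1m u_j$.

The output is the average of all points queried in the probes. The routine makes $O(\ell^2nm^2)$ queries.

### 3.2 The Local Tests

$\mathsf{Bisect}(x,\hat x,Q)$ performs $\ell$ bisection steps on the segment $[x,\hat x]$ and returns an endpoint of the last interval. At each midpoint it estimates the directional derivative by the median of $\ell$ sample means, each of $\lceil\ell^8Q\rceil$ queries. It keeps the half in the estimated descent direction.

$\mathsf{Improve}(x_0,\epsilon,n,m)$ starts from $x=x_0$, repeats the following $\ell$ times, and returns $x$:
$$\hat x\leftarrow\mathsf{Descend}(x_0,\epsilon,n,m),\qquad x\leftarrow\mathsf{Bisect}(x,\hat x,nm^2).$$

The *width test* at $(x,\epsilon,\omega)$ checks whether an upper bound $\omega$ on $w(\epsilon)$ is loose. It makes $\ell$ independent trials. Each trial draws $Z$ and is a miss if $|Z|>20\sqrt d$. Otherwise it puts $\vartheta=16\epsilon Z/\omega$ and runs $\mathsf{Descend}(x,\epsilon,\ell\omega^2/\epsilon^2,d^{1/3})$ on the convex function
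$$\tilde f(p)=f(p)-\min\{\langle\vartheta,p-x\rangle,\,4\epsilon\}.$$
The trial is a hit if the output $\hat x$ satisfies $\langle\vartheta,\hat x-x\rangle\ge2\epsilon$. The test reports *wide* if there are at least $\ell/60$ hits, and *narrow* otherwise.

### 3.3 The Policies

Both policies start at $x=0$. They run one stage for each $\epsilon=2G,G,G/2,\dots$ with $\epsilon\ge1/T$.

**ALS for optimization error.** Let $Q=T/(C\ell^{13})$. In each stage, for every power of two $m\le d^{1/3}$ with $m^2\le Q$, set $x\leftarrow\mathsf{Improve}(x,\epsilon,Q/m^2,m)$. Return the final $x$.

**ALS for regret.** Start with $\omega=\sqrt d$. In each stage:

1. Run the width test at $(x,\epsilon,\omega)$.
2. Set $x\leftarrow\mathsf{Improve}(x,\epsilon,\ell\omega^2/\epsilon^2,d^{1/3})$.
3. Halve $\omega$ if the test reported narrow.

The policy stops at time $T$. If the stages end earlier, it queries $x$ for the remaining time.

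## 4 Regret Analysis

We analyze the probe, the descent and the local tests in turn, and then state the main results.

### 4.1 The Probe as a Smooth Oracle

The descent is also applied to $\tilde f$, so Lemmas 2 and 3 allow some slack. With $A=1000$, they assume that the model of Section 2 holds with $AG$ in place of $G$, and that
$$1/T\le\epsilon\le2G,\qquad 1\le m\le d^{1/3},\qquad 1\le n\le\ell dT^2.$$
Put $\Lambda=\log(2dT\ell)$, $\iota=C\epsilon\Lambda/\ell$ and $\delta=\iota/m$. The ratio $\iota/\epsilon$ is as small as we wish when $C_1$ is large.

**Lemma 2.** There is a convex function $F:\mathbb R^d\to[f^*,\infty)$ with $(1/\eta)$-Lipschitz gradient, satisfying $F\le f+\iota$ on $\mathcal X$, for which the following holds. The output of a probe at any $y\in\mathcal X$ can be written as $v=b+\zeta+e$, where $b=\mathbb Ev$, the vectors $\zeta$ and $e$ have mean zero, and:

(i) $F(x)\ge F(y)+\langle b,x-y\rangle-\delta$ for all $x\in\mathcal X$, and $|b-\nabla F(y)|^2\le2\delta/\eta$;

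(ii) $\mathbb E|e|^2\le6\delta/\eta$, and $\mathbb E\varphi(\zeta)\le\mathbb E\varphi(\sqrt\rho Z)$ for every convex $\varphi$;

(iii) the expected average loss of the probe's queries is at most $2(F(y)-f^*)+\iota$.

*Proof:* See Appendix B.

The function $F$ may exceed $f$ by $\iota$, but the probe is accurate for $F$ to within $\iota/m$. This is the accuracy that $m$ accelerated steps require.

### 4.2 The Convergence of the Descent

**Lemma 3.** Suppose that
$$\Delta(x_0)\le A\epsilon,\qquad W(n)\le A\epsilon,\qquad |x_0-x^*|^2\le An\epsilon^2m^3/d.$$
Then the output of $\mathsf{Descend}(x_0,\epsilon,n,m)$ has expected loss at most $\epsilon/400$. The expected average loss of its queries is at most $8A\epsilon$.

*Proof:* See Appendix C.

### 4.3 The Reliability of the Local Tests

**Lemma 4.** Let $\epsilon\in[1/T,2G]$ and $Q\ge G^2D(\epsilon)^2/\epsilon^2$. Consider at most $\ell^3$ successive updates $x\leftarrow\mathsf{Bisect}(x,\hat x,Q)$. With probability at least $1-e^{-c\ell}$, whenever $p$ is one of the two input points of an update, all later values of $x$ satisfy $\Delta(x)\le1.1\,\Delta(p)+0.1\,\epsilon$.

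**Lemma 5.** Let $\epsilon\in[1/T,2G]$, $\Delta(x)\le\epsilon$ and $w(\epsilon)\le\omega\le\sqrt d$. With probability at least $1-e^{-c\ell}$, the width test reports wide if $\omega<2w(\epsilon)$, and narrow if $\omega>10^4w(\epsilon)$. The expected average loss of the queries in each trial is $O(\epsilon)$.

*Proof:* See Appendix D for both lemmas.

### 4.4 The Sample Complexity and the Cumulative Regret

**Theorem 1.** For every $f$ as in Section 2 and every $\epsilon\ge1/T$, ALS for optimization error makes at most $T$ queries and returns an $\epsilon$-optimal point with probability at least $1-1/T$, provided that
$$T\ge C\ell^{14}\,\frac{d^{2/3}\,k(\epsilon)^{1/3}\,D(\epsilon)^2}{\epsilon^2}.$$

**Theorem 2.** For every $f$ as in Section 2, ALS for regret satisfies
$$R(T)\le C\ell^{13}\,d^{2/3}\,B_f\big(T/d^{2/3}\big)\le C\ell^{13}\,d^{2/3}B_f(T).$$

*Proof:* See Appendix E for both theorems.

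Both policies use only $d$ and $T$. Up to logarithms, Theorem 1 is never worse than the diameter bound $dD^2/\epsilon^2$, and it improves that bound by the factor $(d/k)^{1/3}$. The following cases illustrate Theorem 2. Neither requires $f$ to be smooth.

- *Anisotropic growth.* Suppose $\Delta(x)\ge\frac12(x-x^*)^\top H(x-x^*)$ for an unknown matrix $H\succ0$. Then $\Phi(\theta)\le\frac12\theta^\top H^{-1}\theta$, so $B_f\le\frac12\operatorname{tr}H^{-1}$. The regret is $\tilde O(d^{2/3}\operatorname{tr}H^{-1})$. The bound for tuned SGD is $\tilde O(d/\lambda_{\min}(H))$.

- *A hidden polytope.* Suppose $\Delta(x)\ge\operatorname{dist}(x,P)$ for an unknown polytope $P\subset\mathcal X$ with $L$ vertices. Then $W(n)\le\sqrt{2(\log L)/n}+2\,\mathbb E(|Z|/\sqrt n-1)_+$, so $B_f(T)\le\sqrt{2T\log L}+d/2$. The regret is $\tilde O(d^{1/3}\sqrt{T\log L}+d^{5/3})$. The bound for SGD is $O(\sqrt{dT})$.

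In high dimension, some power of $d$ is unavoidable in Theorem 2.

**Theorem 3.** Let $d\ge C$ and $T\ge d^3$. For every policy there is a 1-Lipschitz convex $f$, observed through $Y(x)=\nabla f(x)+\xi$, such that $R(T)\ge c\sqrt d\,B_f(T)$.

*Proof:* See Appendix F.

## 5 Conclusion

A single first-order policy adapts to the shape of every Lipschitz convex function at a cost sublinear in the dimension. Up to logarithms, the best possible factor in regret lies between $d^{1/2}$ and $d^{2/3}$. We have not determined the exact exponent.

Two other questions remain. The regret policy does not adapt to $k$, so tuned SGD has a better regret bound when the sublevel sets are nearly round. The probe also relies on the Gaussian component of the noise, and our results do not cover the infinite-variance noise treated in [1].

## Appendix A

*Proof of Lemma 1.* (a) Convexity gives $K_{s\epsilon}\subset x^*+s(K_\epsilon-x^*)$. The last claim follows from $K_{2G}=\mathcal X$ and $\mathbb E|Z|\ge\frac23\sqrt d$.

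(b) Restricting the maximum to $K_\epsilon$ gives $W(n)\ge w(\epsilon)/\sqrt n-\epsilon$.

(c) Part (a) gives $n\ge1$. Let $\sigma(Z)=\max_{x\in K_\epsilon}\langle Z,x-x^*\rangle$. By convexity,
$$\langle Z,x-x^*\rangle\le\sigma(Z)\max\{1,\Delta(x)/\epsilon\}.$$
Hence $\Phi(Z/\sqrt n)\le\epsilon/2$ whenever $\sigma(Z)\le\sqrt\ell\,w(\epsilon)/2$. The function $\sigma$ has mean $w(\epsilon)$ and Lipschitz constant at most $D(\epsilon)\le\sqrt{2\pi}\,w(\epsilon)$. By Gaussian concentration the complementary event has probability at most $e^{-c\ell}$. Since $\Phi(Z/\sqrt n)\le2|Z|$, we get $W(n)\le\epsilon/2+2\sqrt d\,e^{-c\ell/2}\le\epsilon$. ∎

*Proof of Proposition 1.* Each query reveals $\theta-\xi_t$, wherever it is made.

For the upper bound, let $x_{t+1}$ minimize $f_\theta+\langle\bar\xi_t,\cdot\rangle$, which the learner can compute. Let $\Delta,x^*,\Phi,W$ refer to $f_\theta$. Then $\Delta(x_{t+1})\le\langle-\bar\xi_t,x_{t+1}-x^*\rangle$, which implies $\Delta(x_{t+1})\le\Phi(-2\bar\xi_t)$. Thus $\mathbb E\Delta(x_{t+1})\le W(t/4)\le4B_{f_\theta}(T)/t$. Summing over $t$ gives the claim.

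For the lower bound, consider a round preceded by at most $n$ observations. There are at least $n$ such rounds. The posterior mean $\hat\theta$ is centered Gaussian with covariance $vI$, where $v\le1/(2n)$. The Bayes loss is $\mathbb E\Phi(\theta)-\mathbb E\Phi(\hat\theta)$. By convexity and $\Phi(0)=0$, this is at least $(1-1/\sqrt2)W(n)$. ∎

## Appendix B

Write $\mathcal W$ for the quadratic Wasserstein distance between laws, and $\operatorname{Ent}(p)=\int p\log p$. We use two published results.

- **[15, Lemma 5].** Let $X$ and $\nu$ have finite second moments, with $\operatorname{Ent}(\nu)<\infty$. If $X'=X+hZ$ with $Z$ independent of $X$, then
$$\mathcal W^2(X',\nu)\le\mathcal W^2(X,\nu)-h^2\big(\operatorname{Ent}(X')-\operatorname{Ent}(\nu)\big).$$
- **[22].** If $U$ has a log-concave density with respect to $N(y,s^2I)$, then $\mathbb E\varphi(U-\mathbb EU)\le\mathbb E\varphi(sZ)$ for every convex $\varphi$.

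*Proof of Lemma 2.*

**The function $F$.** Let $\tau=(1-\rho)h/2$, and define
$$\phi_y(x)=f(x)+\frac{|x-y|^2}{2\eta},\qquad V(y)=\int_{\mathcal X}e^{-\phi_y/\tau},\qquad F(y)=-\tau\log\frac{V(y)}{(2\pi\eta\tau)^{d/2}}.$$
Let $\pi_y$ be the law with density $e^{-\phi_y/\tau}/V(y)$ on $\mathcal X$. The function $F$ is convex by Prékopa's theorem. Differentiation gives $\nabla F(y)=(y-\mathbb E_{\pi_y}U)/\eta$ and $\nabla^2F\preceq I/\eta$. Strong convexity of $\phi_y$ gives $F(y)\ge\min_{\mathcal X}\phi_y\ge f^*$.

For $x\in\mathcal X$, restrict the integral $V(x)$ to $x+t(\mathcal X-x)$ with $t=h/(2G)$. This set has volume at least $t^dd^{-d/2}$, and $\phi_x\le f(x)+Ch$ on it. Hence $F(x)\le f(x)+Chd\Lambda\le f(x)+\iota$.

**One step of the chain.** Fix $y\in\mathcal X$ and write $\phi=\phi_y$. Let $g_i+\xi_i$ be the $i$th observation. Put $s_i=g_i+(X_{i-1}-y)/\eta$ and $\bar X_i=X_{i-1}-hs_i$, so that $X_i'=\bar X_i-h\xi_i$. We have
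$$\mathbb E|X_i-y|^2\le(1-\rho)\,\mathbb E|X_{i-1}-y|^2+h^2A^2G^2/\rho+h^2d,$$
and therefore $\mathbb E|X_i-y|^2\le\eta^2(A^2G^2+\rho d)$. Both $G^2$ and $\rho d$ are at most $d/m$. It follows that $\mathbb E|s_i|^2\le Cd/m$.

Let $\nu$ be a law on $\mathcal X$ with finite entropy. Couple it optimally with $X_i$, before the next query is made. Strong convexity of $\phi$ gives
$$\mathcal W^2(\bar X_{i+1},\nu)\le(1-\rho)\mathcal W^2(X_i,\nu)-2h\big(\mathbb E\phi(X_i)-\mathbb E_\nu\phi\big)+Ch^2d/m.$$
The projection satisfies $\mathcal W^2(X_i,\nu)\le\mathcal W^2(X_i',\nu)-\mathbb E\operatorname{dist}(X_i',\mathcal X)^2$. Define
$$q_i=\mathcal W^2(\bar X_i,\nu),\qquad \mathcal F(\nu)=\mathbb E_\nu\phi+\tau\operatorname{Ent}(\nu),\qquad \hat\phi(x)=\phi(\Pi x)+\frac{\tau}{h^2}\operatorname{dist}(x,\mathcal X)^2.$$
Since $(1-\rho)h^2=2h\tau$, these two inequalities and [15, Lemma 5] yield
$$q_{i+1}\le(1-\rho)q_i+2h\big[\mathcal F(\nu)-\mathbb E\hat\phi(X_i')-\tau\operatorname{Ent}(X_i')\big]+Ch^2d/m.\tag{1}$$

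**The boundary.** Let $\hat V=\int_{\mathbb R^d}e^{-\hat\phi/\tau}$. The Gibbs variational principle gives $\mathbb E\hat\phi(X_i')+\tau\operatorname{Ent}(X_i')\ge-\tau\log\hat V$. With $S=\int_{\partial\mathcal X}e^{-\phi/\tau}$, polar coordinates give
$$\hat V=V(y)+S\int_0^\infty(1+t)^{d-1}e^{-t^2/h^2}dt\le V(y)+\sqrt\pi\,h\,e^{d^2h^2/4}S.$$
The divergence theorem, applied to $xe^{-\phi(x)/\tau}$, gives $S\le V(y)\big(d+(AG+2/\eta)/\tau\big)$. Also $d^2h^2\le4G^2\le4d/m$. Hence $\tau\log(\hat V/V(y))\le Ch\Lambda d/m$.

Now iterate (1). The quantity $\mathcal F(\nu)+\tau\log V(y)$ is nonnegative, $q_1\le C$, and $(1-\rho)^{N-1}\le2e^{-\ell}$. Since $\delta=Ch\Lambda d/m$, we obtain
$$q_N\le2\eta\big[\mathcal F(\nu)+\tau\log V(y)+\delta\big].\tag{2}$$

**Part (i).** Take $\nu=\pi_x$, with mean $p$, and let $\mu=\mathbb E\bar X_N=y-\eta b$. Then
$$\mathcal F(\pi_x)+\tau\log V(y)=F(x)-F(y)+\frac{|p-y|^2-|p-x|^2}{2\eta}.$$
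Since $|\mu-p|^2\le q_N$, inequality (2) gives
$$2\eta\,[F(x)-F(y)+\delta]\ge|\mu-p|^2+|p-x|^2-|p-y|^2=|p-\mu-x+y|^2+2\eta\langle b,x-y\rangle.$$
This proves the first claim. For $x=y$, inequality (2) reads $q_N\le2\eta\delta$, which proves the second.

**Part (ii).** On an enlarged probability space, couple $U\sim\pi_y$ optimally with $\bar X_N$. Put $\zeta=(\mathbb EU-U)/\eta$. The claim about $\zeta$ follows from [22], because $\tau/\eta\le\rho$. The remainder $e$ is $\rho\xi_N$ plus the centered version of $(U-\bar X_N)/\eta$. Thus $\mathbb E|e|^2\le2\rho^2d+4\delta/\eta\le6\delta/\eta$.

**Part (iii).** Let $p$ now be the minimizer of $\phi$ on $\mathcal X$. Then
$$\mathbb E|X_{i+1}-p|^2\le\mathbb E|X_i-p|^2-2h\,\mathbb E[\phi(X_i)-\phi(p)]+Ch^2d.$$
Summing and using $hN\ge\eta$ gives
$$\frac1N\sum_{i<N}\mathbb Ef(X_i)\le\phi(p)+\frac{|y-p|^2}{2\eta}+Chd.$$
The middle term is at most $\phi(p)-f^*$, and $\phi(p)\le F(y)$. ∎

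## Appendix C

*Proof of Lemma 3.* Apply Lemma 2 conditionally on the past, and write $v_j=b_j+\zeta_j+e_j$. Let $E_j=F(x_j)-f^*\ge0$ and $r_j=|u_j-z_{j-1}|^2$. Let $S_j$ be the average loss of the queries in the $j$th slide.

**The accelerated step.** Smoothness and Lemma 2(i) give
$$F(x_j)\le F(y_j)+\langle b_j,x_j-y_j\rangle+|x_j-y_j|^2/\eta+\delta.$$
Substitute $x_j=(1-\frac1m)x_{j-1}+\frac1mx^*+\frac1m(u_j-x^*)$, and apply Lemma 2(i) at $x_{j-1}$ and $x^*$. Since $x_j-y_j=(u_j-z_{j-1})/m$ and $F(x^*)\le f^*+\iota$, we obtain
$$mE_j\le(m-1)E_{j-1}+\langle b_j,u_j-x^*\rangle+\frac{r_j}{8a}+3\iota.\tag{3}$$

**The slide.** Let $\chi(u)=\langle v_j,u\rangle+|u-z_{j-1}|^2/(2a)$ and $\Psi(\gamma)=\min_{u\in\mathcal X}\{\langle\gamma,u\rangle+\chi(u)\}$. The function $\Psi$ has an $a$-Lipschitz gradient, and $\nabla\Psi(\bar\gamma_i)=U_i$, where $\bar\gamma_0=0$. Therefore
$$i\Psi(\bar\gamma_i)\ge(i-1)\Psi(\bar\gamma_{i-1})+\langle\gamma_i,U_{i-1}\rangle+\chi(U_{i-1})-\frac a{2i}|\gamma_i-\bar\gamma_{i-1}|^2.$$
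Strong convexity gives $\Psi(\bar\gamma_N)\le\langle\bar\gamma_N,x^*\rangle+\chi(x^*)-|z_j-x^*|^2/(2a)$.

The conditional mean of $\gamma_i$ is a subgradient at $U_{i-1}$ of $u\mapsto\beta\Delta(x_0+\lambda(u-x_0))$. At $x^*$ this function is at most $\beta A\epsilon$. Moreover $\mathbb E|\gamma_i|^2\le Cd/m$, and $Cad(1+\log N)/(mN)\le\iota$. Summing over $i$ and applying Jensen's inequality to $\chi$ gives
$$\mathbb E\Big[\langle v_j,u_j-x^*\rangle+\beta S_j+\frac{r_j+|z_j-x^*|^2-|z_{j-1}-x^*|^2}{2a}\Big]\le\beta A\epsilon+\iota.\tag{4}$$

**The noise.** The point $p_j=x_0+\lambda(u_j-x_0)$ is the average of the slide's queries, so $\Delta(p_j)\le S_j$. Using $\mathbb E\zeta_j=0$ and the definition of $\Phi$,
$$\mathbb E\langle-\zeta_j,u_j-x^*\rangle=\frac1\lambda\mathbb E\langle-\zeta_j,p_j-x^*\rangle\le\frac\beta2\,\mathbb E\Big[S_j+\Phi\Big(-\frac{2\zeta_j}{\beta\lambda}\Big)\Big]\le\frac\beta2\big(\mathbb ES_j+A\epsilon\big).\tag{5}$$
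The last step uses Lemma 2(ii) and $4\rho/(\beta\lambda)^2\le1/n$. Since $e_j$ has conditional mean zero,
$$\mathbb E\langle-e_j,u_j-x^*\rangle=\mathbb E\langle-e_j,u_j-z_{j-1}\rangle\le a\,\mathbb E|e_j|^2+\frac{\mathbb Er_j}{4a}\le\iota+\frac{\mathbb Er_j}{4a}.\tag{6}$$

**Summation.** Combine (3)–(6) and sum over $j$. We have $E_0\le A\epsilon+\iota$, $|x_0-x^*|^2/(2a)\le A\epsilon m/2$ and $m/M\le\beta$. Hence
$$\frac1M\sum_{j=1}^M\mathbb E\Big[E_j+\frac\beta2S_j+\frac{r_j}{8a}\Big]\le3\beta A\epsilon+6\iota\le4\beta A\epsilon.$$
The slides therefore have expected average loss at most $8A\epsilon$.

Since $F$ is smooth and at least $f^*$, we have $\frac\eta2|\nabla F(x_j)|^2\le E_j$. It follows that
$$F(y_j)-f^*\le2E_j+|x_j-y_j|^2/\eta\le2E_j+r_j/(8a).$$
By Lemma 2(iii), the probes have expected average loss at most $17\beta A\epsilon\le\epsilon/400$. By convexity, the same bound holds for the output. ∎

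## Appendix D

*Proof of Lemma 4.* Let $s=3\epsilon/(\ell^4D(\epsilon))$. Each sample mean has variance at most $2G^2/(\ell^8Q)\le s^2/4$. By the inequalities of Chebyshev and Hoeffding, all the medians are accurate to within $s$, except with probability $\ell^4e^{-\ell/8}$.

On this event the output $x'$ of an update satisfies, for every $p$ on its segment,
$$f(x')\le f(p)+s|x'-p|+2G\,2^{-\ell}.$$
For $p$ outside the last interval, apply the subgradient inequality at the endpoint nearer to $p$. Within that interval, use the Lipschitz bound.

Convexity gives $|x-x^*|\le D(\epsilon)(1+\Delta(x)/\epsilon)$ for all $x$. Hence $\Delta(x')+\epsilon\le(1+8\ell^{-4})(\Delta(p)+\epsilon)$. A product of $\ell^3$ such factors is at most $1.1$. ∎

*Proof of Lemma 5.* Write $w=w(\epsilon)$ and $n=\ell\omega^2/\epsilon^2$. We first check that Lemma 3 applies to $\tilde f$ when $|Z|\le20\sqrt d$.

Lemma 1(a) gives $|\vartheta|\le960G$. The minimum of $\tilde f$ lies in $[f^*-4\epsilon,f^*+\epsilon]$, so its loss function satisfies $\tilde\Delta\ge\Delta-5\epsilon$ and $\tilde\Delta(x)\le5\epsilon$. Lemma 1(c) then gives $\tilde W(n)\le6\epsilon$. The minimizers of $\tilde f$ lie in $K_{5\epsilon}$, and $D(5\epsilon)^2\le50\pi\omega^2\le n\epsilon^2$.

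Thus Lemma 3 applies. It gives the bound on the loss, and it shows that $\tilde\Delta(\hat x)\le\epsilon$ except with probability $1/400$. Also $\mathbb P(|Z|>20\sqrt d)\le1/400$.

*The case $\omega<2w$.* The variable $\sigma=\max_{p\in K_\epsilon}\langle Z,p-x\rangle$ is nonnegative and has mean $w$. By the Gaussian Poincaré inequality its variance is at most $2\pi w^2$. The Paley–Zygmund inequality gives $\mathbb P(\sigma\ge w/2)\ge1/30$. On this event $\min\tilde f\le f^*-3\epsilon$, so $\tilde\Delta(\hat x)\le\epsilon$ forces a hit. A hit thus has probability at least $1/30-2/400>1/40$.

*The case $\omega>10^4w$.* If $\tilde\Delta(\hat x)\le\epsilon$, then $\hat x\in K_{6\epsilon}$. A hit then requires $\max_{p\in K_{6\epsilon}}\langle\vartheta,p-x\rangle\ge2\epsilon$. By Markov's inequality and Lemma 1(a), this has probability at most $48w/\omega$. A hit thus has probability below $1/100$.

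Hoeffding's inequality completes the proof. ∎

## Appendix E

*Proof of Theorem 1.* There are at most $\ell^3$ calls to each of $\mathsf{Descend}$ and $\mathsf{Bisect}$, and each call makes $O(\ell^{10}Q)$ queries. The total is at most $T$.

We may assume $\epsilon\le2G$. Let $\epsilon_*$ be the stage value in $[\epsilon,2\epsilon)$. By Lemma 1(a), the function
$$\Gamma(\epsilon')=d^{2/3}\big(w(\epsilon')/\epsilon'\big)^{2/3}\big(D(\epsilon')/\epsilon'\big)^{4/3}$$
is nonincreasing. The hypothesis therefore gives $Q\ge\ell\,\Gamma(\epsilon')$ for all $\epsilon'\ge\epsilon_*$. In particular, Lemma 4 applies at level $\epsilon_*$ to the entire run.

Consider a stage $\epsilon'\ge\epsilon_*$, and suppose that $\Delta(x)\le\epsilon'$ throughout it. This is true of the first stage. Evaluate $w,D,k$ at $\epsilon'$. Let $m$ be the largest power of two with $m^3\le d/\max\{k,1\}$, and let $n=Q/m^2$. Then
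$$n\ge\frac{\ell w^2}{\epsilon'^2},\qquad \frac{n\epsilon'^2m^3}{d}\ge\frac{\ell w^2}{8\max\{k,1\}}\ge D^2.$$
By Lemmas 1(c) and 3, one of the $\ell$ descents with this $m$ returns a point of loss at most $\epsilon'/4$, except with probability $100^{-\ell}$. By Lemma 4, $\Delta(x)\le\epsilon'/2$ from then on. Induction over the stages gives a final loss of at most $\epsilon_*/2\le\epsilon$. The total failure probability is at most $e^{-c\ell}\le1/T$. ∎

*Proof of Theorem 2.* Let $C_0=2\cdot10^4$. We show that, except with probability $e^{-c\ell}$, every stage begins with
$$\Delta(x)\le\epsilon,\qquad w(\epsilon)\le\omega\le C_0w(\epsilon).\tag{7}$$
This holds in the first stage. Assume (7), and put $n=\ell\omega^2/\epsilon^2$ and $Q=d^{2/3}n$. Since $D(\epsilon)^2\le2\pi\omega^2\le n\epsilon^2$, Lemmas 1(c), 3 and 4 show as above that the new point has loss at most $\epsilon/2$.

By Lemma 5, a report of narrow implies $\omega\ge2w(\epsilon)$, and a report of wide implies $\omega\le C_0w(\epsilon)/2$. Since $w(\epsilon)/2\le w(\epsilon/2)\le w(\epsilon)$, both updates of $\omega$ preserve (7).

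Failures, and the time after the last stage, contribute $O(1)$ to the regret. Before any failure, a bisection query has loss at most $2\epsilon+\Delta(\hat x)$. With Lemmas 3 and 5, this shows that a complete stage has expected regret $O(\ell^{11}Q\epsilon)$.

A stage after the first starts only if its predecessor has finished. Since $Q$ grows by at most a factor of four per stage, this implies $Q\le4T$. In the first stage every loss is at most $\epsilon$. Each stage therefore contributes $O(\ell^{11}\epsilon\min\{Q,T\})$.

Apply Lemma 1(b) with $n'=\min\{n,T/d^{2/3}\}/(4\ell C_0^2)$. By (7), $W(n')\ge\epsilon$, so
$$\epsilon\min\{Q,T\}\le4\ell C_0^2\,d^{2/3}B_f(T/d^{2/3}).$$
There are at most $\ell$ stages. In the first stage the left side is at least 1, so the $O(1)$ term is absorbed. ∎

## Appendix F

Notation is local to this appendix, and $d$ is large. Let $\Xi$ be a symmetric $d\times d$ matrix with density proportional to $e^{-\operatorname{tr}\Xi^2/4}$. Ledoux and Rider [23, Theorem 1] proved that for $0<\varepsilon\le1$,
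$$\mathbb P\big(\lambda_{\max}(\Xi)\ge2\sqrt d(1+\varepsilon)\big)\le Ce^{-cd\varepsilon^{3/2}},\qquad \mathbb P\big(\lambda_{\max}(\Xi)\le2\sqrt d(1-\varepsilon)\big)\le Ce^{-cd^2\varepsilon^3}.\tag{8}$$
Let $\gamma_\mu$ be the law of $H=\mu I+\Xi$. Let $\pi_\mu$ have density $\det(H)^8\mathbf 1\{H\succ0\}/\mathcal Z(\mu)$ with respect to $\gamma_\mu$. Write $J(\mu)=\mathrm{KL}(\pi_\mu\|\gamma_\mu)$, $s_p=\operatorname{tr}H^{-p}$ and $\lambda_1=\lambda_{\min}(H)$.

**Lemma 6.** For some $\mu\le3\sqrt d$, we have $J(\mu)\le C\sqrt d$ and $\pi_\mu(s_1\le C\sqrt d,\ s_2\ge d/30)\ge c$.

*Proof.* The function $\log\mathcal Z$ is concave by Prékopa's theorem, and
$$(\log\mathcal Z)'=8\,\mathbb Es_1=\tfrac12\mathbb E\operatorname{tr}(H-\mu I)\ge-\mu d/2,$$
with expectations under $\pi_\mu$. Also $\mathcal Z$ grows polynomially as $\mu\to\infty$. So $\mathbb Es_1$ decreases continuously from $\infty$ to $0$. Choose $\mu_0$ with $\mathbb Es_1=3\sqrt d$. The display gives $\mu_0\ge-1$.

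**Moments.** Let $\mu\ge\mu_0$, $t=d^{-1/2}$ and $L=\frac12\operatorname{tr}(H-\mu I)$. The ratio of the Lebesgue densities of $\pi_\mu$ at $H+tI$ and at $H$ has mean at most one. Hence $\mathbb E[(1+ts_1)^8e^{-tL}]\le e^{1/4}$. Moreover $\mathbb Ee^{tL}=e^{1/4}\mathcal Z(\mu+t)/\mathcal Z(\mu)\le e^{25}$. The Cauchy–Schwarz inequality gives
$$\mathbb Es_1^4\le Cd^2\qquad(\mu\ge\mu_0).\tag{9}$$

Under both $\gamma_\mu$ and $\pi_\mu$, the ordered eigenvalues have a log-supermodular density. By the FKG inequality [24], increasing functions of them are nonnegatively correlated. In particular $\pi_\mu(\lambda_1\le r)\le\gamma_\mu(\lambda_1\le r)$. If $\mu_0\ge3\sqrt d$, then taking $r=\sqrt d/2$ and using (8) and (9) would give $\mathbb Es_1\le2\sqrt d+o(1)$. So $\mu_0<3\sqrt d$.

Under $\pi_\mu$ the eigenvalue density is $p\propto\prod_{i<j}|\lambda_i-\lambda_j|\prod_i\lambda_i^8e^{-(\lambda_i-\mu)^2/4}$. At $\mu_0$, the identity $\sum_i\int\partial_i(p/\lambda_i)=0$ reads
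$$15\,\mathbb Es_2=\mathbb E[s_1^2-\mu_0s_1+d]\ge d.$$
Since $s_2\le s_1^2$, the probability claim follows from (9) and the inequalities of Paley–Zygmund and Markov.

**Relative entropy.** Let $\mu_1=2\sqrt d+2$. For $\mu\ge\max\{\mu_0,\mu_1\}$, the FKG inequality with (8) and (9) gives
$$\mathbb Es_2\le\mathbb Es_1+\mathbb E[s_1^2\mathbf 1\{\lambda_1\le1\}]\le4\sqrt d.$$
Hence $\mu_0<\mu_1$. The Gaussian logarithmic Sobolev inequality gives $J(\mu_1)\le64\,\mathbb Es_2\le C\sqrt d$.

Now $J(\mu)=8\,\mathbb E\log\det H-\log\mathcal Z(\mu)$. The derivative of the first term is $4\operatorname{Cov}(\log\det H,\operatorname{tr}H)$, which is nonnegative by the FKG inequality. With $r=(2\sqrt d-\mu_0)_+$, we obtain
$$J(\mu_0)\le J(\mu_1)+24\sqrt d\,(\mu_1-\mu_0)\le C\sqrt d\,(1+r).$$
On the other hand, (8) gives $J(\mu_0)\ge-\log\gamma_{\mu_0}(H\succ0)\ge c\sqrt d\,r^3-C$. Thus $r\le C$, and $J(\mu_0)\le C\sqrt d$. ∎

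*Proof of Theorem 3.* Fix $\mu$ as in Lemma 6. Let $\varrho=1/(12\sqrt d)$ and $b=c_2\varrho e_1$. For $H\succ0$ put $q^*=H^{-1}b$ and
$$f(x)=\frac1{2\varrho}(\varrho x-q^*)^\top H(\varrho x-q^*).$$
With $q_t=\varrho x_t$, the observations are $Hq_t-b+\xi_t$. This observation model makes sense for every symmetric $H$. Let $P_\gamma$ and $P_\pi$ be the joint laws of $H$ and the history under the two priors. Then $\mathrm{KL}(P_\pi\|P_\gamma)=J\le C\sqrt d$. Consequently an event of $P_\gamma$-probability at most $Ce^{-cd}$ has $P_\pi$-probability $o(1)$.

**Good instances.** Let $v$ be a unit eigenvector for $\lambda_1$. The eigenbasis is uniformly distributed and independent of the eigenvalues, and $1/\lambda_1\ge s_2/s_1$. Given the eigenvalues, $|\langle e_1,v\rangle|\ge1/(2\sqrt d)$ with constant probability, and $\mathbb E|H^{-1}e_1|^2=s_2/d$. By Lemma 6 and (8), for small $c_2$ the following event $\mathcal G$ has probability at least a constant $c_0>0$:
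$$\|H\|\le6\sqrt d,\quad s_1\le C\sqrt d,\quad 1/\lambda_1\ge c\sqrt d,\quad |q^*|\le\varrho,\quad |\langle q^*,v\rangle|\ge c\varrho.$$
On $\mathcal G$, the function $f$ is 1-Lipschitz on $\mathcal X$, has minimum zero there, and satisfies $B_f(T)\le s_1/(2\varrho)\le C\sqrt d/\varrho$.

Define
$$N_t=\sum_{i\le t}q_iq_i^\top,\qquad A_t=(I+2N_t)^{-1},\qquad \kappa_t=\operatorname{tr}(I-A_t).$$
The quantity $\kappa_t$ counts the directions explored. Let $K=c_1\sqrt d$, and let $t^*$ be the last $t\le T$ with $\kappa_t\le K$. With the policy's random seed included in the initial history, $t^*$ is a stopping time.

**Few directions capture little of $H^{-1}$.** Under $P_\gamma$ the posterior is Gaussian. Its precision operator is $X\mapsto\frac12(X+XN_t+N_tX)$, so its covariance operator maps $I$ to $2A_t$. Let $\bar H_t$ be its mean. The martingale $M_t=\operatorname{tr}\bar H_t-\mu d$ has conditionally Gaussian increments of variance $2(\kappa_t-\kappa_{t-1})$. Therefore $\mathbb E_\gamma e^{sM_{t^*}}\le e^{s^2K}$, and the Donsker–Varadhan inequality gives $\mathbb E_\pi M_{t^*}\le2\sqrt{JK}$.

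Under $P_\pi$ the posterior is the same Gaussian reweighted by $\det(H)^8\mathbf 1\{H\succ0\}$. Gaussian integration by parts gives
$$\mathbb E_\pi[\operatorname{tr}H\mid\mathcal F_t]=\operatorname{tr}\bar H_t+16\,\mathbb E_\pi[\operatorname{tr}(A_tH^{-1})\mid\mathcal F_t],$$
where $\mathcal F_t$ is the history. Comparing $t=0$ with $t=t^*$,
$$16\,\mathbb E_\pi\operatorname{tr}\big((I-A_{t^*})H^{-1}\big)=\mathbb E_\pi M_{t^*}\le2\sqrt{JK}.\tag{10}$$

**Exploration costs regret.** Let $\mathcal P=\sum_{t\le T}|Hq_t-b|^2$ and $\mathcal E=\{\kappa_T>K,\ \mathcal P\le dK/12\}$. Let $P_0$ be the law under which $H\sim\gamma_\mu$ and the observations are pure noise. The likelihood ratio $\mathcal L=dP_\gamma/dP_0$ satisfies $\mathbb E_0[\mathcal L^2e^{-\mathcal P}]=1$. By the Cauchy–Schwarz inequality,
$$P_\gamma(\mathcal E)^2\le\mathbb E_0[e^{\mathcal P}\mathbf 1_{\mathcal E}]\le e^{dK/8}\,\mathbb E_0[e^{-\mathcal P/2}\mathbf 1\{\kappa_T>K\}].$$
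Under $P_0$ the queries are independent of $H$. If $\nu_i$ are the eigenvalues of $N_T$, integrating over $H$ bounds the conditional mean of $e^{-\mathcal P/2}$ by
$$\prod_{i\le j}(1+\nu_i+\nu_j)^{-1/2}\le\det(I+2N_T)^{-d/4}\le e^{-d\kappa_T/4}.$$
So $P_\gamma(\mathcal E)\le e^{-dK/16}$, and $P_\pi(\mathcal E)=o(1)$.

**Conclusion.** Let $\tilde R=\frac12\sum_t(q_t-q^*)^\top H(q_t-q^*)$. Suppose that $\mathbb E[\tilde R\mid H]\le K\sqrt d/288$ for every $H\in\mathcal G$. Then with probability at least $c_0/2$, both $\mathcal G$ and $\tilde R\le K\sqrt d/144$ hold. In that case $\mathcal P\le2\|H\|\tilde R\le dK/12$. With probability at least $c_0/3$ we therefore also have $t^*=T$.

On this event the average query $\bar q$ satisfies $|\bar q-q^*|^2\le2\tilde Rs_1/T=o(\varrho^2)$. Hence $|\langle\bar q,v\rangle|\ge c\varrho$. Since $N_T\succeq T\bar q\bar q^\top$ and $|\bar q|\le\varrho$,
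$$\operatorname{tr}\big((I-A_T)H^{-1}\big)\ge\frac{2T\langle\bar q,v\rangle^2}{(1+2T|\bar q|^2)\,\lambda_1}\ge c\sqrt d.$$
Inequality (10) now gives $c\sqrt d\le C\sqrt{c_1d}$, which is false for small $c_1$. So some $H\in\mathcal G$ satisfies
$$R(T)=\mathbb E[\tilde R\mid H]/\varrho\ge cd/\varrho\ge c\sqrt d\,B_f(T).\qquad∎$$
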